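# Which Motifs Make Knowledge Graph Foundation Models More Expressive?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MOTIF framework of Huang et al. (2025), a knowledge graph foundation model represents each relation through the motifs in which it takes part. Their main theorem gives a necessary condition for one set of motifs to refine another. We give a condition that is both necessary and sufficient. A motif with at least two relations is redundant for a finite set exactly when the set already contains a motif with the same relation-preserving core. A non-trivial motif with one relation is redundant exactly when it is homomorphically equivalent to a member of the set. It follows that motifs of higher arity cannot replace non-unary motifs of lower arity in a finite set, and that deciding refinement is NP-complete. We also give exact criteria for infinite motif sets, for unrestricted relation encoders, and for reversal-closed motif sets on graphs with inverse relations.

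## 1. Introduction

Knowledge graph foundation models (KGFMs) predict links in knowledge graphs (KGs) whose relations were never seen in training. ULTRA (Galkin et al., 2024) and its generalization MOTIF (Huang et al., 2025) record which tuples of relations match certain small patterns, called *motifs*, and pass messages along these tuples. Each motif costs time and memory, so one would like to know which motifs add expressive power.

Huang et al. (2025) showed that a new non-trivial motif adds power if no existing motif maps onto its core. When such a map exists, their theorem gives no answer. This happens for basic choices, such as adding a cycle to paths of the same length, or a small star to a large one.

**Example 1.1.** Let $\mathrm{Star}_k$ consist of $k$ facts with distinct relations and distinct sources, all pointing to one node. Then $\mathrm{Star}_3$ maps onto $\mathrm{Star}_2$. It even determines the matches of $\mathrm{Star}_2$, since $(r,s)$ matches $\mathrm{Star}_2$ exactly when $(r,s,s)$ matches $\mathrm{Star}_3$.

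Now take a KG with ten relations. Four of them form one 4-star, and each pair among the other six forms a separate 2-star. Every relation occupies each position in 16 matches of $\mathrm{Star}_3$, because $4^2=1+3\cdot5$. For $\mathrm{Star}_2$ the counts are 4 and 6. When the query is an unrelated relation, message passing over $\mathrm{Star}_3$ confuses the two groups at every depth, while one round over $\mathrm{Star}_2$ tells them apart. △

**Approach.** We show that such a coincidence of counts can be arranged for all existing motifs simultaneously, unless the new motif is redundant for one of two simple reasons. We solve an integer linear system for the match counts and then spread the solution evenly over the relations of a larger KG.

**Contributions.**

- We characterize refinement between finite motif sets (Theorem 5.2). This strengthens the necessary condition of Huang et al. (2025) to one that is also sufficient.
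- We show that deciding refinement is NP-complete, and we settle all comparisons between finite sets of path, star and cycle motifs (Section 5.2).
- We extend the characterization to KGs with inverse relations, for reversal-closed sets such as that of ULTRA (Theorem 5.4).
- We give exact criteria for unrestricted relation encoders and for infinite motif sets (Theorems 5.5 and 5.6).

Complete proofs are in the appendix.

## 2. Related work

**Expressive power of KGFMs.** The closest work is Huang et al. (2025), whose framework and Weisfeiler–Leman (WL) test we use. Other work gains power by changing the model. TRIX (Zhang et al., 2024) alternates entity and relation updates, and Flock (Kim et al., 2025) uses random walks. Amouzouvi et al. (2026) match open and closed paths injectively, and Zhuo et al. (2026) enrich the initial relation features. We know of no earlier characterization of refinement between motif sets.

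**Patterns in graph neural networks.** Barceló et al. (2021) ask when a new homomorphism-count feature strengthens a graph neural network, and give partial answers in both directions. Böker (2019) characterizes color refinement on hypergraphs by homomorphism counts. In our setting the hyperedges cannot be chosen freely, since all of them must arise from one KG.

**Counting query answers.** A motif is a conjunctive query whose free variables are its relations. Our equivalence of motifs is the renaming equivalence of Chen and Mengel (2016). Lemma B.1 adapts the linear-independence and cloning arguments of that line of work (see also Dell et al., 2019). Kwiecień et al. (2022) characterize bag determinacy of Boolean conjunctive queries by a linear span, and deduce that connected queries admit no non-trivial determinacy. These results concern global counts. We need counts that agree at every relation, and for unary motifs this changes the answer.

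## 3. Preliminaries

**Knowledge graphs.** A KG $G=(V,E,R)$ has finite sets of nodes $V$ and relations $R$, and a set $E$ of facts $r(u,v)$. A *link* is any triple $q(u,v)$ with $q\in R$ and $u,v\in V$. We assume that each relation occurs in a fact; Remark C.2 treats input graphs with empty relations. The disjoint union $G\sqcup H$ keeps both nodes and relations apart. An *overlay* is a union of KGs whose nodes are kept apart but whose relation names may be shared.

**Homomorphisms.** A homomorphism maps nodes to nodes and relations to relations, and sends facts to facts. We write $G\to H$ if one exists.

**Motifs.** An *$n$-ary motif* $P$ is a connected KG with relation set $[n]=\{1,\dots,n\}$, where $n\ge1$. A *match* of $P$ in $G$ is the relation part $\bar s\in R^n$ of a homomorphism $P\to G$. The set of matches is $\mathrm{Eval}(P,G)$. By connectivity, the set of matches in an overlay is the union of the sets of matches in its parts.

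A match is *constant* if all its entries are equal. For $S\subseteq R^n$ and $\tau:[k]\to[n]$, put
$$S\tau=\{(s_{\tau(1)},\dots,s_{\tau(k)}):\bar s\in S\}.$$

**Cores.** Write $P\equiv P'$ if there are homomorphisms in both directions that are bijective on relations. The *relation-preserving core* of $P$ is a motif $C\equiv P$ such that every endomorphism of $C$ that permutes its relations is onto. It exists and is unique up to isomorphism (Huang et al., 2025, Proposition 6.3). Thus $P\equiv P'$ means that the two cores are isomorphic.

Let $P_0$ be a single fact between two distinct nodes. A motif $P$ is *trivial* if $P\equiv P_0$. Write $P\to^{co}P'$ if some homomorphism $P\to P'$ has an image isomorphic to the core of $P'$.

**Degrees.** Let $\deg^G_{P,i}(r)$ be the number of matches $\bar s$ of $P$ in $G$ with $s_i=r$. For a motif set $\mathcal F$, call $G$ *$\mathcal F$-regular* if $\deg^G_{P,i}$ is constant on $R$ for every $P\in\mathcal F$ and every position $i$.

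## 4. The MOTIF framework

Motif sets are finite unless stated otherwise. The hypergraph $\mathrm{Lift}_{\mathcal F}(G)$ has node set $R$ and a $P$-labeled hyperedge for each match of each $P\in\mathcal F$. An instance of $\mathrm{MOTIF}(\mathcal F)$ runs $T$ rounds of message passing on this hypergraph, conditioned on the query relation $q$. It then runs $L$ rounds on $G$, conditioned on the source node $u$. We use the initializations fixed in Appendix C of Huang et al. (2025), which mark only $q$ and $u$.

Their WL test is as follows. Here $\mathrm{Hash}$ is injective with positive values, and $[\![\cdot]\!]$ is the indicator of a condition.

$$
\begin{aligned}
\mathsf{hcwl}^{(0)}_{\mathcal F}(q,r)&=[\![r=q]\!],\\
\mathsf{hcwl}^{(t+1)}_{\mathcal F}(q,r)&=\mathrm{Hash}\Big(\mathsf{hcwl}^{(t)}_{\mathcal F}(q,r),\ \{\!\{(P,\{(\mathsf{hcwl}^{(t)}_{\mathcal F}(q,s_j),j):j\ne i\})\}\!\}\Big),\\
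\mathsf{col}^{(0)}_{\mathcal F,T}(q(u,v))&=[\![v=u]\!]\cdot\mathsf{hcwl}^{(T)}_{\mathcal F}(q,q),\\
\mathsf{col}^{(\ell+1)}_{\mathcal F,T}(q(u,v))&=\mathrm{Hash}\Big(\mathsf{col}^{(\ell)}_{\mathcal F,T}(q(u,v)),\ \{\!\{(\mathsf{col}^{(\ell)}_{\mathcal F,T}(q(u,w)),\mathsf{hcwl}^{(T)}_{\mathcal F}(q,r))\}\!\}\Big).
\end{aligned}
$$

The first multiset ranges over triples $(P,\bar s,i)$ with $P\in\mathcal F$, $\bar s\in\mathrm{Eval}(P,G)$ and $s_i=r$. The second ranges over the facts $r(w,v)$ entering $v$.

**Proposition 4.1** (Huang et al., 2025, Propositions C.1 and C.2). *Links with the same color $\mathsf{col}^{(L)}_{\mathcal F,T}$ receive the same encoding from every instance with $T$ and $L$ layers. For every $G,T,L$, some instance separates exactly the links of $G$ that this coloring separates.*

We say that $\mathcal F$ *refines* $\mathcal F'$, written $\mathcal F\preceq\mathcal F'$, if any two links of a KG that are separated by some instance of $\mathrm{MOTIF}(\mathcal F')$ are separated by some instance of $\mathrm{MOTIF}(\mathcal F)$. The result we improve is the following.

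**Theorem 4.2** (Huang et al., 2025, Theorem 6.4). *If $\mathcal F\preceq\mathcal F'$, then each non-trivial $P'\in\mathcal F'$ satisfies $P\to^{co}P'$ for some $P\in\mathcal F$.*

## 5. Expressive power

### 5.1 When is a motif redundant?

**Definition 5.1.** A motif $P$ *absorbs* a motif $P'$ if

1. $P\equiv P'$, or
2. $P'$ is unary and $P\to P'\to P$.

In the first case, the matches of $P'$ are those of $P$ with their positions reordered. In the second, they are the projection of the matches of $P$ to one position. For example, $\{\alpha(x,x),\beta(x,x)\}$ absorbs $\{\alpha(x,x)\}$.

**Theorem 5.2.** *Let $\mathcal F,\mathcal F'$ be finite sets of motifs. Then $\mathcal F\preceq\mathcal F'$ if and only if every non-trivial motif in $\mathcal F'$ is absorbed by a motif in $\mathcal F$. Moreover:*

1. *If the condition holds, then $\mathsf{col}^{(L)}_{\mathcal F,T}$ determines $\mathsf{col}^{(L)}_{\mathcal F',T}$ on every KG, for all $T,L$.*
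2. *If it fails, then some KG has two links $q(u,v)$ and $q(u,v')$ that are separated by $\mathsf{col}^{(1)}_{\mathcal F',1}$ and by no instance of $\mathrm{MOTIF}(\mathcal F)$.*

Thus a redundant motif never saves a layer, and no amount of depth replaces an irredundant one. Absorption implies $P\to^{co}P'$ (Lemma C.1), so Theorem 4.2 follows. Example 1.1 shows that absorption is strictly stronger.

The main work is to prove necessity. Given an unabsorbed motif $P'$, we build a KG that is $\mathcal F$-regular but not $\{P'\}$-regular. If $P'$ is not unary, linear independence yields two KGs whose numbers of non-constant matches agree on $\mathcal F$ and differ on $P'$. A balancing construction turns these totals into degrees. If $P'$ is unary, its degrees are 0 or 1 and cannot be scaled to clear denominators. We then use building blocks that avoid $P'$, and clone relations until all required corrections are integral.

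### 5.2 Consequences for the choice of motifs

Suppose that each relation of a motif labels exactly one fact, as in paths, stars and cycles with distinct relations. A homomorphism between two such motifs that is bijective on relations is bijective on facts and surjective on nodes. So for these motifs $\equiv$ is isomorphism. For sets of such motifs of arity at least two, Theorem 5.2 becomes
$$\mathcal F\preceq\mathcal F'\iff\mathcal F'\subseteq\mathcal F\ \text{ up to isomorphism}.$$

**Paths and stars.** Huang et al. (2025) showed that longer paths and wider stars add power to smaller ones. The reverse holds as well: for $k\ge2$, no finite set of longer paths or wider stars replaces a $k$-path or a $k$-star. There are seven oriented paths with two or three edges, and their 128 subsets have pairwise different separation power.

**Closed motifs.** The motifs $\{\alpha(x,y),\beta(x,y)\}$ and $\{\alpha(x,y),\beta(y,x)\}$ are images of 2-paths, and triangles are images of 3-paths. Theorem 4.2 is therefore silent about adding them to those paths. By Theorem 5.2, each adds power to every finite set of paths.

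**Deciding refinement.** The definition of $\preceq$ quantifies over all KGs and all depths. Our criterion involves only the motifs.

**Corollary 5.3.** *Deciding whether $\mathcal F\preceq\mathcal F'$ is NP-complete.*

### 5.3 Other graphs, encoders and motif sets

**Inverse relations.** Implementations run on the augmented KG $G^+$, which adds a fact $r^-(v,u)$ for each fact $r(u,v)$, with a fresh relation $r^-$ for each $r$. A separation on arbitrary KGs does not automatically hold on these inputs. Call $\mathcal F$ *reversal-closed* if reversing all facts of one relation in a member always gives a motif isomorphic to a member. The motif set of ULTRA is reversal-closed, as is the set of all oriented paths up to a given length.

**Theorem 5.4.** *Let $\mathcal F$ be reversal-closed. Then $\mathcal F$ refines $\mathcal F'$ on all augmented KGs if and only if every non-trivial motif in $\mathcal F'$ is absorbed by a motif in $\mathcal F$.*

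**Unrestricted relation encoders.** In Example 1.1, the lift contains the missing information but message passing cannot read it. To isolate this effect, allow $\mathsf{hcwl}^{(T)}_{\mathcal F}$ in the definition of $\mathsf{col}$ to be replaced by any positive function of $(\mathrm{Lift}_{\mathcal F}(G),q,r)$ that is invariant under renaming the relations of $G$. Let $\preceq^*$ be the resulting refinement order. A *merge* of a motif is obtained by identifying some of its relations, possibly none, without identifying nodes.

**Theorem 5.5.** *$\mathcal F\preceq^*\mathcal F'$ if and only if every non-trivial $P'\in\mathcal F'$ satisfies $P'\equiv Q$ for some merge $Q$ of a motif in $\mathcal F$.*

So a stronger relation encoder can recover $\mathrm{Star}_2$ from $\mathrm{Star}_3$, but no relation encoder recovers the closed motifs above from a finite set of paths.

**Infinite motif sets.** For infinite $\mathcal F$, an instance of $\mathrm{MOTIF}(\mathcal F)$ may use any finite subset of $\mathcal F$.

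**Theorem 5.6.** *Let $\mathcal F,\mathcal F'$ be arbitrary sets of motifs. Then $\mathcal F\preceq\mathcal F'$ if and only if every $\mathcal F$-regular KG is $\mathcal F'$-regular. Furthermore:*

1. *If $\mathcal F$ has bounded arity, then $\mathcal F\preceq\{P'\}$ if and only if for every KG $G$ there are $P\in\mathcal F\cup\{P_0\}$ and $\tau$ with $\mathrm{Eval}(P',G)=\mathrm{Eval}(P,G)\tau$, where $\tau$ is a bijection or $P'$ is unary.*
2. *If $P'$ is not unary, then $\mathcal F\preceq\{P'\}$ if and only if for every KG $G$, each vector $\deg^G_{P',i}\in\mathbb Q^R$ lies in the span of the vectors $\deg^G_{P,j}$ with $P\in\mathcal F$.*

By part 1, for $k\ge2$, even the set of *all* motifs of arities in $[m]\setminus\{k\}$ fails to replace any $k$-ary motif. The arity bound is needed: Remark C.3 shows that $\{\mathrm{Star}_m:m\ge3\}\preceq\{\mathrm{Star}_2\}$.

## 6. Conclusions

A non-trivial motif is redundant for a finite set only if its matches are a reordering, or a one-position projection, of the matches of a single existing motif. Combining several motifs creates no further redundancy. These are statements about worst-case separation, and our separating graphs can be large. We leave open their minimum size, and the characterization on augmented KGs for sets that are not reversal-closed.

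## Appendix A. Degrees and the WL test

For sets of relations $\bar C=(C_1,\dots,C_n)$, let $\deg_{P,i}(r;\bar C)$ count the matches $\bar s\in C_1\times\dots\times C_n$ of $P$ with $s_i=r$. A partition of the relations is *$\mathcal F$-equitable* if this number is constant over $r\in C_i$, for all $P\in\mathcal F$, all $i$ and all tuples $\bar C$ of classes.

Let $\hat G$ be the disjoint union of one copy of $G$ for each $q\in R$, so that its relations are the pairs $(q,r)$. We use two observations.

**(O1)** The color $\mathsf{hcwl}^{(t+1)}_{\mathcal F}(q,r)$ encodes exactly the previous color and the numbers $\deg^{\hat G}_{P,i}((q,r);\bar C)$, where $P\in\mathcal F$ and $\bar C$ ranges over tuples of color classes of round $t$. This holds because a message reveals $i$ as its missing position.

**(O2)** If $\mathsf{hcwl}^{(T)}_{\mathcal F}$ determines $\mathsf{hcwl}^{(T')}_{\mathcal F'}$ on $R\times R$, then $\mathsf{col}^{(\ell)}_{\mathcal F,T}$ determines $\mathsf{col}^{(\ell)}_{\mathcal F',T'}$ for every $\ell$. This follows by induction on $\ell$.

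Given a KG $W$ with relations $r,r'$, form the *probe* $W_{r,r'}$ by adding facts $r(a,b)$, $r'(a',b')$ and $q(c,d)$ on six new nodes, with $q$ a new relation. Since $r$ and $r'$ already occur in $W$, the only new match that a motif can gain is $(q,\dots,q)$.

The nodes $a,a'$ have no incoming facts, the nodes $b,b'$ have one each, and all four start with color 0 under the query $q(c,\cdot)$. Hence:

**(O3)** After any positive number of entity rounds, $q(c,b)$ and $q(c,b')$ have the same color if and only if $(q,r)$ and $(q,r')$ have the same relation color.

**Lemma A.1.** *Suppose that $W$ is $\mathcal F$-regular and that $\deg^W_{P',i}(r)\ne\deg^W_{P',i}(r')$ for some $P'\in\mathcal F'$. Then $q(c,b)$ and $q(c,b')$ are separated in $W_{r,r'}$ by $\mathsf{col}^{(1)}_{\mathcal F',1}$ and by no instance of $\mathrm{MOTIF}(\mathcal F)$.*

*Proof.* Conditioned on $q$, all relations of $W$ start with color 0, and none shares a match with $q$. By regularity and (O1), they have a common $\mathcal F$-color in every round. By (O1) again, $r$ and $r'$ have different $\mathcal F'$-colors after one round. Apply (O3) and Proposition 4.1. ∎

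## Appendix B. Constructing regular knowledge graphs

Let $\mathrm{nc}(P,B)$ be the number of non-constant matches of $P$ in $B$. Let $\mathrm{ndeg}^B_{P,i}(s)$ count those with $i$-th entry $s$.

For a KG $B$ with relations $[k]$ and positive integers $\mathbf t=(t_1,\dots,t_k)$, the *blow-up* $B^{\mathbf t}$ replaces relation $j$ by $t_j$ clones, each holding on the same pairs of nodes as $j$. A tuple of clones is a match exactly when the underlying tuple is a match in $B$. Therefore
$$
\mathrm{nc}(P,B^{\mathbf t})=\sum_{\sigma\in\mathrm{Eval}(P,B)}\ \prod_l t_{\sigma(l)}\ -\sum_{j:\,(j,\dots,j)\in\mathrm{Eval}(P,B)}t_j. \tag{1}
$$

### B.1 Prescribing match counts

Fix a KG $G=(V,E,R)$ and write $S_P=\mathrm{Eval}(P,G)$. Write $P\approx Q$ if $P,Q$ have the same arity and $S_Q=S_P\tau$ for a permutation $\tau$.

We use the standard direct product of examples (see ten Cate and Dalmau, 2015). For $S\subseteq R^k$, let $G[S]$ have nodes $V^S$ and relations $[k]$. It contains the fact $j(\mathbf u,\mathbf v)$ when $s_j(u_{\bar s},v_{\bar s})\in E$ for every $\bar s\in S$. If $S$ is empty, this is one node with $k$ loops. Every relation of $G[S]$ occurs in a fact, and reading homomorphisms coordinate by coordinate gives
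$$
\sigma\in\mathrm{Eval}(P,G[S])\iff S\sigma\subseteq S_P. \tag{2}
$$

For a motif set $\mathcal H$, an *$\mathcal H$-block* is a blow-up of $G[S_Q]$ for some $Q\in\mathcal H$.

**Lemma B.1.** *Let $\mathcal H$ be a possibly infinite set of non-unary motifs of bounded arity. There is an integer $M\ge1$ with the following property. For every $f:\mathcal H\to M\mathbb Z$ that is constant on $\approx$-classes, there are finite disjoint unions $B_0,B_1$ of $\mathcal H$-blocks with*
$$\mathrm{nc}(P,B_1)-\mathrm{nc}(P,B_0)=f(P)\qquad\text{for all }P\in\mathcal H.$$

*Proof.* Since $R$ is finite and the arity is bounded, there are finitely many $\approx$-classes. Choose representatives $Q_1,\dots,Q_d$. By (2), motifs in the same class have the same matches in each block up to reordering, so it suffices to treat the representatives.

We claim that the vectors $(\mathrm{nc}(Q_b,B))_{b\le d}$, over all blocks $B$, span $\mathbb Q^d$. Otherwise some $\lambda\ne0$ satisfies $\sum_b\lambda_b\,\mathrm{nc}(Q_b,B)=0$ for all blocks. Among the indices with $\lambda_a\ne0$, choose $a$ with $|S_{Q_a}|$ largest. Let $k\ge2$ be the arity of $Q_a$.

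For $B=G[S_{Q_a}]^{\mathbf t}$, the sum is a polynomial in $\mathbf t$ by (1). It vanishes at all positive integer points, so its coefficient of $t_1\cdots t_k$ is zero. By (1) and (2), this coefficient is
$$\sum_{b:\ Q_b\text{ is }k\text{-ary}}\lambda_b\cdot\big|\{\text{permutations }\sigma: S_{Q_a}\sigma\subseteq S_{Q_b}\}\big|.$$
When $\lambda_b\ne0$, the choice of $a$ makes any such inclusion an equality, which forces $b=a$. The identity contributes for $b=a$. So the coefficient is a positive multiple of $\lambda_a$, a contradiction.

The vectors thus generate a subgroup of $\mathbb Z^d$ of some finite index $M$, and this subgroup contains $M\mathbb Z^d$. Write $f$ as an integer combination of them. Put the blocks with positive coefficients into $B_1$ and those with negative coefficients into $B_0$, with multiplicity. The result follows because $\mathrm{nc}$ is additive under $\sqcup$. ∎

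### B.2 Turning counts into degrees

The next construction uses the familiar fact that two translates of a set with distinct differences share at most one point.

**Lemma B.2.** *Let $B$ be a KG with relation set $R_B=R_0\sqcup R_1$, let $K_0,K_1$ be KGs with one relation each, and let $M\ge1$. Suppose that every motif with a constant match in $B$ maps to both $K_0$ and $K_1$. Then there is a KG $W$ whose relations form two nonempty sides, 0 and 1, such that for every $n$-ary motif $P$, every $i$ and every $r$ on side $\epsilon$,*
$$
\deg^W_{P,i}(r)=\sum_{s\in R_\epsilon}\mathrm{ndeg}^B_{P,i}(s)+M^{n-1}[\![P\to K_\epsilon]\!]. \tag{3}
$$

*Proof.* Let $A=\mathbb Z_3^{R_B}$, with unit vectors $e_s$. The relations of $W$ are the triples $(\epsilon,x,c)\in\{0,1\}\times A\times[M]$, and the first coordinate is the side. Let $W$ be the overlay of the following pieces:

- for each $(x,c)$, a copy of $B$ in which each $s\in R_\epsilon$ is renamed $(\epsilon,x+e_s,c)$;
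- for each $(\epsilon,x)$, the $M$-fold blow-up of $K_\epsilon$, with clones named $(\epsilon,x,1),\dots,(\epsilon,x,M)$.

Distinct pieces share at most one relation. Two pieces of the second kind share none. Pieces of different kinds share at most one, by the third coordinate. Finally, suppose that the copies $(x,c)$ and $(x',c')$ of $B$ share two relations. Then $c=c'$, $x+e_s=x'+e_{s'}$ and $x+e_t=x'+e_{t'}$, with $s\ne t$ and $s'\ne t'$. Thus $e_s-e_t=e_{s'}-e_{t'}$. Over $\mathbb Z_3$ this gives $s=s'$, and so $x=x'$.

Each non-constant match in $W$ therefore comes from exactly one piece. The relation $r=(\epsilon,y,c)$ plays each role $s\in R_\epsilon$ exactly once, in the copy $(y-e_s,c)$. This gives the sum in (3).

If $P\to K_\epsilon$, the piece of the second kind containing $r$ contributes $M^{n-1}$ further matches, including the constant one. If $P\not\to K_\epsilon$, it contributes none, and by hypothesis no copy of $B$ contributes a constant match. ∎

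### B.3 The separating graph

Say that $P$ *absorbs $P'$ on $G$* if $\mathrm{Eval}(P',G)=\mathrm{Eval}(P,G)\tau$ for some $\tau$, where $\tau$ is a bijection or $P'$ is unary.

**Proposition B.3.** *Let $\mathcal F$ be a possibly infinite set of bounded arity. Suppose that there is a KG $G$ on which no motif of $\mathcal F\cup\{P_0\}$ absorbs $P'$. Then there is an $\mathcal F$-regular KG $W$ with relations $r,r'$ such that, for every motif $P$, the difference*
$$\Delta(P)=\deg^W_{P,i}(r')-\deg^W_{P,i}(r)$$
*is independent of $i$, and $\Delta(P')\ne0$.*

*Proof.* We apply Lemma B.2 to $B=B_0\sqcup B_1$, with $R_\epsilon$ the relations of $B_\epsilon$, and take $r$ on side 0 and $r'$ on side 1. Degrees are constant on each side, and for $n$-ary $P$,
$$
\Delta(P)=\mathrm{nc}(P,B_1)-\mathrm{nc}(P,B_0)-M^{n-1}\delta(P),\qquad \delta(P)=[\![P\to K_0]\!]-[\![P\to K_1]\!]. \tag{4}
$$
It remains to choose $B_0,B_1,K_0,K_1,M$ satisfying the hypothesis of Lemma B.2, so that $\Delta$ vanishes on $\mathcal F$ but not at $P'$.

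**Case 1: $P'$ is not unary.** Let $\mathcal H$ consist of $P'$ and the non-unary members of $\mathcal F$, and take $M$ from Lemma B.1. By assumption, the $\approx$-class of $P'$ contains no member of $\mathcal F$. Let $f$ be $M$ on this class and 0 elsewhere, and obtain $B_0,B_1$ from Lemma B.1.

Let $K_0$ and $K_1$ be a single loop. Every motif maps to a loop, so Lemma B.2 applies and $\delta=0$. Unary motifs have no non-constant matches. By (4), $\Delta$ vanishes on $\mathcal F$ and $\Delta(P')=M$.

**Case 2: $P'$ is unary.** Let $U=S_{P'}\subseteq R$. Since $P_0$ does not absorb $P'$ on $G$, we have $U\ne R$. Call a motif $P$ *full* if $(s,\dots,s)\in S_P$ for all $s\in U$. If $P\in\mathcal F$ is full, then the projection of $S_P$ to any position contains $U$, and by assumption it differs from $U$. Hence
$$
\text{for every full }P\in\mathcal F\text{ and every position }j,\text{ some }\bar s\in S_P\text{ has }s_j\notin U. \tag{5}
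$$

Let $K_1$ be the overlay of the one-relation KGs $G[\{s\}]$ for $s\in R\setminus U$, all using the same relation name. Let $K_0$ be the overlay of $K_1$ and $G[U]$, again with that one name. By (2),
$$
\begin{aligned}
P\to K_1&\iff (s,\dots,s)\in S_P\text{ for some }s\notin U,\\
P\to K_0&\iff P\to K_1\text{ or }P\text{ is full}.
\end{aligned}
$$
Thus $\delta$ is constant on $\approx$-classes, $\delta(P')=1$, and $\delta(P)=0$ whenever $P$ is not full. By (5), $\delta(P)=0$ also holds for full unary $P\in\mathcal F$.

Let $\mathcal H$ be the set of full non-unary members of $\mathcal F$, and take $M$ from Lemma B.1. For $P\in\mathcal H$ of arity $n$, put $f(P)=M^{n-1}\delta(P)$. This is a multiple of $M$ because $n\ge2$. Obtain $B_0,B_1$ from Lemma B.1.

We check the hypothesis of Lemma B.2. A constant match of a motif $P$ in $B$ gives a match $(j,\dots,j)$ in $G[S_Q]$ for some $Q\in\mathcal H$. By (2), $(s_j,\dots,s_j)\in S_P$ for all $\bar s\in S_Q$. By (5), we can choose $\bar s$ with $s_j\notin U$. Hence $P\to K_1\to K_0$.

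Now evaluate (4).

- If $P\in\mathcal H$, then $\Delta(P)=0$ by the choice of $f$.
- If $P\in\mathcal F$ is unary, then all terms are zero.
- If $P\in\mathcal F$ is not full, then it has no match in any block, since $S_Q\sigma\subseteq S_P$ with $Q$ full would make $P$ full. Again all terms are zero.
- Finally, $\Delta(P')=-1$. ∎

## Appendix C. Proofs of the results in Section 5

### C.1 Proof of Theorem 5.2

**Lemma C.1.** *If $P$ absorbs $P'$, then it absorbs $P'$ on every KG, and $P\to^{co}P'$. Conversely, if $P$ absorbs $P'$ on a disjoint union that has $P$ and $P'$ among its summands, then $P$ absorbs $P'$.*

*Proof.* Let $h:P\to P'$ and $g:P'\to P$ witness absorption, with relation parts $\sigma$ and $\tau$. In both cases of Definition 5.1, $\sigma\tau$ is a permutation. For every $G$,
$$\mathrm{Eval}(P',G)\sigma\tau\subseteq\mathrm{Eval}(P,G)\tau\subseteq\mathrm{Eval}(P',G).$$
The outer sets have the same size, so equality holds throughout.

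Let $C$ be the core of $P'$, with homomorphisms $a:P'\to C$ and $b:C\to P'$ that are bijective on relations. The endomorphisms $ahgb$ and $ab$ of $C$ permute its relations, so they are onto. Hence $ah$ is onto and, by finiteness, $b$ is injective. The image of $bah$ is therefore isomorphic to $C$.

For the converse, let $\mathrm{Eval}(P',G)=\mathrm{Eval}(P,G)\tau$ on such a disjoint union $G$. The identity match of the summand $P'$ equals $\bar s\tau$ for a match $\bar s$ of $P$. By connectivity, $\bar s$ comes from a homomorphism into that summand, so $P\to P'$. Applying $\tau$ to the identity match of the summand $P$ likewise gives $P'\to P$. Both homomorphisms are bijective on relations when $\tau$ is a bijection. ∎

*Sufficiency and part 1.* Assume the condition. We show by induction on $t$ that $\mathsf{hcwl}^{(t)}_{\mathcal F}$ determines $\mathsf{hcwl}^{(t)}_{\mathcal F'}$. They coincide for $t=0$.

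Take two relations of $\hat G$ with the same $\mathcal F$-color in round $t+1$. By (O1), they agree on every $\deg_{P,j}(\cdot\,;\bar C)$ with $P\in\mathcal F$ and $\bar C$ a tuple of $\mathcal F$-color classes of round $t$. They also agree on every $\deg_{P',i}(\cdot\,;\bar C)$ with $P'\in\mathcal F'$, because by Lemma C.1 one of the following holds:

- $P'$ is trivial, and $\deg_{P',1}=1$;
- the matches of $P'$ are a reordering of those of some $P\in\mathcal F$;
- $P'$ is unary, and $\deg_{P',1}=[\![\deg_{P,j}>0]\!]$ for some $P\in\mathcal F$ and some $j$.

By induction, the $\mathcal F'$-color classes of round $t$ are unions of $\mathcal F$-color classes. Summing over these and applying (O1) completes the induction. Now (O2) gives part 1, and Proposition 4.1 gives $\mathcal F\preceq\mathcal F'$.

*Necessity and part 2.* Let $P'\in\mathcal F'$ be non-trivial and absorbed by no member of $\mathcal F$. It is not absorbed by $P_0$ either, since that would make it trivial. Let $G$ be the disjoint union of the motifs in $\mathcal F\cup\{P_0,P'\}$. By Lemma C.1, no member of $\mathcal F\cup\{P_0\}$ absorbs $P'$ on $G$. Proposition B.3 and Lemma A.1 give the required links, so $\mathcal F\not\preceq\mathcal F'$. ∎

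**Remark C.2.** If input KGs may have relations without facts, Theorem 5.2 holds with the word "non-trivial" deleted, and with the links in part 2 allowed to have different query relations. The only new case is a trivial $P'\in\mathcal F'$ absorbed by no member of $\mathcal F$. Then no member maps to $P_0$. In the KG with one fact $q(a,b)$ and an empty relation $q'$, the links $q(a,a)$ and $q'(a,a)$ are separated using $P'$ but not using $\mathcal F$.

### C.2 Proof of Corollary 5.3

For membership in NP, guess for each $P'\in\mathcal F'$ two homomorphisms witnessing triviality or absorption.

For hardness, take a connected graph and glue a triangle to one of its vertices. This preserves 3-colorability. View the result $H$ and the triangle $D$ as unary motifs with symmetric edges. Since $D\to H$ and $D$ is non-trivial, Theorem 5.2 gives $\{H\}\preceq\{D\}$ if and only if $H\to D$. This holds exactly when $H$ is 3-colorable. ∎

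### C.3 Proof of Theorem 5.4

Sufficiency follows from Theorem 5.2. For necessity, let $P'\in\mathcal F'$ be non-trivial and unabsorbed. For a sign vector $\eta$, let $P^\eta$ be $P$ with the facts of relation $j$ reversed whenever $\eta_j=-$. Writing $s^+=s$, we have
$$
(s_1^{\eta_1},\dots,s_n^{\eta_n})\in\mathrm{Eval}(P,W^+)\iff\bar s\in\mathrm{Eval}(P^\eta,W). \tag{6}
$$

Let $\mathcal F_1$ consist of $\mathcal F$ and all $(P')^\eta\not\equiv P'$ with $\eta_1=+$. Nothing is added when $P'$ is unary, so in either case no member of $\mathcal F_1$ absorbs $P'$. As in Section C.1, Proposition B.3 applies to $\mathcal F_1$ and gives $W,r,r',\Delta$. Since $\Delta$ does not depend on the position, $\equiv$-equivalent motifs have the same value of $\Delta$. By (6),
$$\deg^{W^+}_{P',1}(r')-\deg^{W^+}_{P',1}(r)=\sum_{\eta:\,\eta_1=+}\Delta\big((P')^\eta\big).$$
The sum is a positive multiple of $\Delta(P')$, so it is nonzero. Hence $\mathsf{col}^{(1)}_{\mathcal F',1}$ separates $q(c,b)$ from $q(c,b')$ in $(W_{r,r'})^+$.

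Let $R$ be the relation set of $W$. By (6), regularity and reversal-closure, the partition $\{R,R^-,\{q\},\{q^-\}\}$ is $\mathcal F$-equitable on $(W_{r,r'})^+$. By (O1), conditioned on $q$, the relations $r,r'$ always have equal $\mathcal F$-colors, and so do their inverses. The only facts touching $a,b$ are $r(a,b)$ and $r^-(b,a)$, and similarly for $a',b'$. By simultaneous induction, $a,a'$ have equal colors in every entity round, and so do $b,b'$. Thus no instance of $\mathrm{MOTIF}(\mathcal F)$ separates the two links. ∎

### C.4 Proof of Theorem 5.5

The argument uses the canonical rewriting of a query over views (Levy et al., 1995) and is close to the construction behind Theorem 4.2. For $\tau:[n]\to[k]$, let $P_\tau$ be $P$ with each relation $j$ renamed $\tau(j)$. Merges are the motifs $P_\tau$ with $\tau$ surjective.

A tuple $\bar s$ matches a merge $P_\tau$ exactly when $\bar s\tau$ matches $P$. So if the condition holds, $\mathrm{Lift}_{\mathcal F'}(G)$ can be computed from $\mathrm{Lift}_{\mathcal F}(G)$ in a way that commutes with renaming. Every unrestricted encoder over $\mathcal F'$ is then one over $\mathcal F$.

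Suppose that the condition fails for a $k$-ary $P'$. Let $B$ be the overlay of all $P_\tau$ with $P\in\mathcal F\cup\{P_0\}$ and $\tau\in\mathrm{Eval}(P,P')$. It has relation set $[k]$, and it maps to $P'$ by a homomorphism that fixes the relations. So $\mathrm{Eval}(Q,B)\subseteq\mathrm{Eval}(Q,P')$ for every motif $Q$, with equality for $Q\in\mathcal F$ by construction.

If $(1,\dots,k)$ were a match of $P'$ in $B$, it would be a match in one part $P_\tau$. Then $\tau$ would be surjective and $P'\equiv P_\tau$, contrary to assumption. So relation 1 has smaller $(P',1)$-degree in $B$ than in $P'$.

Let $W=B\sqcup P'$, and let $r,r'$ be the two copies of relation 1. Swapping the two copies of $[k]$ is an automorphism of $\mathrm{Lift}_{\mathcal F}(W_{r,r'})$ that fixes $q$. Every unrestricted encoder over $\mathcal F$ therefore agrees on $(q,r)$ and $(q,r')$, whereas $\mathsf{hcwl}^{(1)}_{\mathcal F'}$ does not. By (O3), $\mathcal F\not\preceq^*\mathcal F'$. ∎

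### C.5 Proof of Theorem 5.6

For a motif $P'$, consider two properties.

- **(R)** Every $\mathcal F$-regular KG is $\{P'\}$-regular.
- **(E)** Every $\mathcal F$-equitable partition, in any KG, is $\{P'\}$-equitable.

Let (L) and (S) denote the conditions in parts 1 and 2 of the theorem. Lemma A.1, applied to the finite subsets of $\mathcal F$, shows that $\mathcal F\preceq\mathcal F'$ implies (R) for every $P'\in\mathcal F'$. The following five steps complete the proof.

**Step 1: (E) for all $P'\in\mathcal F'$ implies $\mathcal F\preceq\mathcal F'$.** Fix $G$. The partitions of $R\times R$ induced by $\mathsf{hcwl}^{(T)}_{\mathcal F_0}$ become finer as $T$ and the finite set $\mathcal F_0\subseteq\mathcal F$ grow. So one of them, $\Pi$, is finest. By (O1), $\Pi$ is $\mathcal F$-equitable on $\hat G$, since otherwise one more motif and one more round would split a class.

By (E), $\Pi$ is $\mathcal F'$-equitable. It refines the initial coloring, so by (O1) and induction it refines every relation coloring obtained from a finite subset of $\mathcal F'$. Apply (O2) and Proposition 4.1.

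**Step 2: (R) implies (E) for unary $P'$.** Let $C$ be a class of an $\mathcal F$-equitable partition. Deleting all relations outside $C$ keeps exactly the matches whose entries lie in $C$, so the resulting KG is $\mathcal F$-regular. By (R), either all or none of the relations in $C$ match $P'$.

**Step 3: (R) implies (S) for non-unary $P'$.** Suppose that (S) fails for $G$ and $i$. Choose $z\in\mathbb Z^R$ orthogonal to every $\deg^G_{P,j}$ with $P\in\mathcal F$, but not to $\deg^G_{P',i}$.

Let $H=G^{(2,\dots,2)}\sqcup G$. Define weights $y$ on its relations by giving $z_s$ to the first clone of $s$, zero to the second, and $-z_s$ to $s$ itself. Constant matches cancel, so for every $n$-ary motif $P$,
$$\sum_p y_p\,\mathrm{ndeg}^H_{P,j}(p)=(2^{n-1}-1)\,\langle z,\deg^G_{P,j}\rangle.$$

Take an integer $N\ge\max_p|y_p|$ and let $B$ be the disjoint union of $2N$ copies of $H$. Put $N+y_p$ copies of each relation $p$ into $R_1$, and the other $N-y_p$ into $R_0$. Apply Lemma B.2 with $M=1$ and with loops for $K_0,K_1$. The degrees on the two sides differ by $2(2^{n-1}-1)\langle z,\deg^G_{P,j}\rangle$. This is zero for $P\in\mathcal F$ and nonzero for $(P',i)$, so (R) fails.

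**Step 4: (S) implies (E).** Let $P'$ be $k$-ary. Take classes $C_1,\dots,C_k$ of an $\mathcal F$-equitable partition on $G$, and let $r,r'\in C_i$.

Let $H$ have the relations $(s,j)$ with $j\in[k]$ and $s\in C_j$. Its facts are $(s,j)((u,x),(v,y))$, where $s(u,v)$ is a fact of $G$ and $j(x,y)$ is a fact of $P'$. A tuple is a match in $H$ exactly when its two coordinates are matches in $G$ and in $P'$.

Replace each relation $(s,j)$ by $t_j$ clones. For an $n$-ary motif $P$, the $(P,l)$-degree of a clone of $(r,i)$ is
$$
\sum_{\substack{\tau\in\mathrm{Eval}(P,P')\\ \tau(l)=i}}\deg^G_{P,l}(r;C_{\tau(1)},\dots,C_{\tau(n)})\prod_{j\ne l}t_{\tau(j)}. \tag{7}
$$
For $P\in\mathcal F$, equitability makes (7) the same for $r$ and $r'$. By (S), applied to the blow-up, this also holds for $P=P'$ and $l=i$, for every $\mathbf t$.

Compare the coefficients of $\prod_{j\ne i}t_j$. The contributing $\tau$ are the permutations in $\mathrm{Eval}(P',P')$ that fix $i$, and the identity is among them. Each satisfies $\mathrm{Eval}(P',G)\tau=\mathrm{Eval}(P',G)$, by inclusion and cardinality. So each contributes $\deg^G_{P',i}(r;C_1,\dots,C_k)$. This number is therefore the same for $r$ and $r'$, which is (E).

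**Step 5: (R) and (L) are equivalent for bounded arity.** If (L) holds, then in each KG every $\deg_{P',i}$ equals $\deg_{P,j}$ or $[\![\deg_{P,j}>0]\!]$ for some $P\in\mathcal F\cup\{P_0\}$ and some $j$. This gives (R). If (L) fails, Proposition B.3 refutes (R). ∎

**Remark C.3.** Let $I_v$ be the set of relations on the facts entering $v$. Then
$$\deg_{\mathrm{Star}_m,i}(r)=\Big|\bigcup_{v:\,r\in I_v}I_v^{\,m-1}\Big|=\sum_{a=1}^{|R|}c_a(r)\,a^{m-1}$$
by inclusion–exclusion, with integers $c_a(r)$ that do not depend on $m$. The Vandermonde system for $m=3,\dots,|R|+2$ is invertible. So each vector $c_a$, and hence $\deg_{\mathrm{Star}_2,i}$, lies in the span of the degree vectors of the wider stars. Theorem 5.6 gives $\{\mathrm{Star}_m:m\ge3\}\preceq\{\mathrm{Star}_2\}$, although by Theorem 5.2 no finite subset suffices.
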